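\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\AUL}{\mathrm{AUL}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Cred}{\mathit{Cred}}
\newcommand{\tP}{\theta_{\mathrm P}}
\newcommand{\tO}{\theta_{\mathrm O}}
\DeclareMathOperator{\sech}{sech}

\title{A Cover--Hart Theorem for Positive Unlabeled Ranking:\\
Exact AUL Bounds and a Finite-Sample Guarantee\\ for Extremely Imbalanced Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cover--Hart theorem bounds the limiting error of the nearest neighbor classifier by twice the Bayes error. It says little about positive unlabeled (PU) learning on extremely imbalanced data, where models are judged by the area under the lift curve (AUL) or the ROC curve (AUC). In this paper, we prove its counterpart for ranking in two forms. Firstly, we rank samples by the label of their nearest neighbor and break ties by the following neighbors. For all distributions on $\R^d$ and at every degree of imbalance, the limit of $1-\AUL$ is at most $\pi/2$ times its optimal value. We also determine exactly which pairs of optimal and achieved values can occur. The same holds for the AUC on fully labeled data, and its limit does not depend on the class ratio.

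Secondly, we remove the asymptotics when neighbors are taken along an arbitrary fixed order. With $m$ labeled and $u$ unlabeled samples, the same sharp bound holds against every score with $K$ pieces, up to the additive term $(2K+3)/(m+1)+(m+1)/(u+1)$. No smoothness, class prior or tuning parameter is needed, and no learner can avoid a term of order $K/m$.
\end{abstract}

\section{Introduction}
In fraud detection and recommendation, a few confirmed positive samples are often accompanied by hundreds or thousands of times as many unlabeled ones. Jiang et al.\ \cite{jiang} make two proposals for such data sets. They evaluate models by the AUL, which can be estimated without the class prior. They train models by ProbTagging, which tags each unlabeled sample according to the fraction of labeled positives among its $k$ nearest neighbors. The second proposal is supported by experiments only, and it raises a basic question: how much of the best possible AUL can be obtained from the labels of the nearest neighbors?

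For classification error, the answer is classical. If the Bayes error is $e$, the limiting error of the nearest neighbor rule lies between $e$ and $2e(1-e)$, and both ends are attained \cite{cover}. Under extreme imbalance this is of little use, because even a constant classifier has a small error. Indeed, we show that the vote of any fixed number of neighbors ranks at chance in this limit whenever the likelihood ratio is finite.

In this work, we answer the question for ranking. Let $\hat y_i(x)\in\{0,1\}$ indicate whether the $i$-th nearest neighbor of $x$ is a labeled positive. We study the \emph{lexicographic score}
\begin{equation}\label{eq:score}
\hat g(x)=\sum_{i=1}^n 2^{-i}\,\hat y_i(x).
\end{equation}
Thresholding it at $1/2$ gives the nearest neighbor classifier. As a ranking, it compares two samples at the first position where their lists of neighbor labels differ. We find the smallest function $\Phi$ such that, in the limit and for all distributions,
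\[
1-\AUL^*\ \le\ 1-\AUL(\hat g)\ \le\ \Phi(1-\AUL^*),
\]
where $\AUL^*$ is the optimal value. The class prior and the labeling frequency may tend to zero at any rate that leaves a growing number of labeled samples. The function $\Phi$ is obtained from the top eigenfunction of the kernel $\sech^3(t-s)$ on an interval. It satisfies $\Phi(r)\le \pi r/2$, and the constant is sharp. The linear inequality behind this constant is known from the analysis of self-organizing lists \cite{chs}. To our knowledge, its connection with nearest neighbors and the exact curve $\Phi$ are new.

We then show that the bound is not only asymptotic. If neighbors are read along a fixed order, such as the leaf order of a tree, it holds at every sample size as an oracle inequality. The distributions may oscillate arbitrarily at all scales. Finally, we prove that under extreme imbalance no score which stops reading at the first labeled positive has a better limit than \eqref{eq:score}, on any distribution.

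Section~\ref{sec:back} gives the setting and earlier work. Section~\ref{sec:exact} proves the exact bounds, and Section~\ref{sec:finite} proves the finite-sample guarantee. Section~\ref{sec:compare} compares \eqref{eq:score} with other neighbor scores, and Section~\ref{sec:concl} concludes.

\section{Background and Related Work}\label{sec:back}
We first fix the notation, and then discuss earlier results for positive negative (PN) learning and for PU learning.

\subsection{Problem Settings}
Let $P$ and $N$ be the distributions of positive and negative samples on $\R^d$. Each of $n$ independent samples is positive with probability $\tP$, and each positive sample is labeled independently with probability $\tO$. Put $\alpha=\tP\tO$. Given the number $m$ of labeled samples, the data consist of $m$ independent draws from $P$ and $u=n-m$ independent draws from
\[
Q=\beta P+(1-\beta)N,\qquad \beta=\frac{\tP(1-\tO)}{1-\alpha}\le\tP .
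\]
PN learning is the case $\tO=1$, in which $Q=N$.

The ranking risk of a score $g$ is
\[
R(g;Q)=\Pr[g(X)<g(Y)]+\tfrac12\Pr[g(X)=g(Y)],
\]
where $X\sim P$ and $Y\sim Q$ are independent. Thus $1-\AUC(g)=R(g;N)$. The AUL compares a positive sample with a sample from the whole population $\alpha P+(1-\alpha)Q$. Since $R(g;P)=1/2$,
\begin{equation}\label{eq:aul}
1-\AUL(g)=\tfrac{\alpha}{2}+(1-\alpha)R(g;Q).
\end{equation}
We write $\AUL^*$, $\AUC^*$ and $R^*$ for the optimal values over all scores.

Let $p$ and $q$ be densities of $P$ and $Q$ with respect to a measure $\mu$, and let $\lambda=p/q$. Let $\Lambda,\Lambda'$ be independent copies of $\lambda(Y)$ with $Y\sim Q$, so that $\E\Lambda\le1$. The losses of a score on the pairs $(x,y)$ and $(y,x)$ sum to one. Hence ranking by $\lambda$ is optimal, and
\[
R^*(P,Q)=\tfrac12\iint\min\{p(x)q(y),\,p(y)q(x)\}\,\dd\mu\,\dd\mu=\tfrac12\E\min(\Lambda,\Lambda').
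\]
With the convention $0/0=0$, we also define
\begin{equation}\label{eq:H}
H(P,Q)=\iint\frac{p(x)q(y)\,p(y)q(x)}{p(x)q(y)+p(y)q(x)}\,\dd\mu\,\dd\mu=\E\frac{\Lambda\Lambda'}{\Lambda+\Lambda'} .
\end{equation}

Except in Section~\ref{sec:finite}, neighbors are ordered by Euclidean distance. We assume that $P$ and $N$ give zero mass to every sphere. This can always be arranged by appending an independent uniform coordinate to every sample, which changes neither $R^*$ nor $H$. We denote by $T_j(x)$ the position of the $j$-th labeled positive in the neighbor list of $x$. Note that $T_1(x)<T_1(y)$ implies $\hat g(x)>\hat g(y)$.

\subsection{PN Learning}
The Cover--Hart inequality \cite{cover} holds for all distributions on $\R^d$ \cite{stone,dev1}, and its factor improves to $1+O(k^{-1/2})$ for $k$ neighbors \cite{dev2}. Bounds of this type are used to bracket the Bayes error from data \cite{berisha}. For imbalanced data, \cite{asp} proves the consistency of a balanced $k$-NN classifier when $k$ times the minority probability diverges. For ranking, rates are known for empirical risk minimization \cite{clv}, and for plug-in rules under smoothness and margin conditions \cite{cr}. None of these results gives a Cover--Hart bound for the AUC.

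The closest mathematical work comes from another area. For a list of items requested with given probabilities, discrete versions of $H$ and $R^*$ are the search costs of the move-to-front rule and of the best fixed order. Chung, Hajela and Seymour \cite{chs} prove by Hilbert's inequality that their ratio is at most $\pi/2$, matching an example of Gonnet, Munro and Suwanda \cite{gms}. Their inequality is the tangent at zero of our curve $\Phi$, and we recover it as a limiting case.

\subsection{PU Learning}
The labeling model above is that of \cite{elkan}. Affine relations such as \eqref{eq:aul} are known \cite{menon,jain,jiang}. They allow one to compare two given scores without the class prior, but do not say how far either is from optimal. Sample complexity bounds without the class prior are given in \cite{mb} for classes of finite VC dimension.

The similarity used by ProbTagging \cite{jiang} is $\Cred_k(x)=k^{-1}\sum_{i\le k}\hat y_i(x)$. Counting one sample inside the neighbor balls of another, as $T_j$ does, is a known way to estimate density ratios \cite{kremer}.

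\section{Exact AUL Bounds without Class Prior Knowledge}\label{sec:exact}
We first compute the limiting risk of the lexicographic score. We then find all values that this limit can take for a given optimal risk.

\begin{theorem}\label{thm:limit}
Fix $P$ and $N$. Let $m,u\to\infty$ at arbitrary relative rates. Let the unlabeled samples follow $Q_n=\beta_nP+(1-\beta_n)N$ with $\beta_n\to\beta$, and put $Q=\beta P+(1-\beta)N$. Then $R(\hat g;Q)\to H(P,Q)$ in $L^2$.
\end{theorem}

\begin{proof}
Take $\mu=(P+N)/2$, and let $q_n$ be the density of $Q_n$. Let $B_x(t)$ be the smallest closed ball with center $x$ and $\mu$-mass $t$. Call $x$ \emph{regular} if it lies in the support of $\mu$ and is a Lebesgue point, with respect to $\mu$, of the densities of $P$ and $N$. By the Lebesgue--Besicovitch theorem \cite[Section 1.7]{eg}, $\mu$-almost every point is regular. For regular $x$ and $t_n\to0$, the balls $B_x(t_n)$ shrink to $x$ and
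\begin{equation}\label{eq:leb}
\int_{B_x(t_n)}\big(|p-p(x)|+|q_n-q(x)|\big)\,\dd\mu=o(t_n).
\end{equation}

Consider two pairs $(x,y)$, made of four distinct regular points, each with $p(x)>0$ and $q(y)>0$. We claim that the two comparisons are asymptotically independent, that ties have vanishing probability, and that
\begin{equation}\label{eq:pair}
\Pr[\hat g(x)<\hat g(y)]\to\frac{p(y)q(x)}{p(x)q(y)+p(y)q(x)} .
\end{equation}
Two independent draws from $P\otimes Q$ satisfy these conditions almost surely. By dominated convergence, the claim gives $\E R(\hat g;Q)\to H$ and $\E R(\hat g;Q)^2\to H^2$, which proves the theorem. Passing to subsequences, we may assume that $m/u\to\gamma\in[0,\infty]$.

\emph{Case 1: $0<\gamma<\infty$.} For each of the four points $z$, give every training sample the time $ut$, where $t$ is the $\mu$-mass of the ball around $z$ that just reaches it. By \eqref{eq:leb} and the Poisson limit of the multinomial distribution, the labeled and unlabeled samples converge to independent Poisson processes of rates $\gamma p(z)$ and $q(z)$. The processes at different points are independent, because the balls are eventually disjoint. Hence, for fixed $J$, the first $J$ labels in the four lists converge to independent Bernoulli variables with means
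\[
\eta(z)=\frac{\gamma p(z)}{\gamma p(z)+q(z)} .
\]
In the limit, each position favors $x$ with probability $\eta(x)(1-\eta(y))>0$ and favors $y$ with probability $\eta(y)(1-\eta(x))$. The probability that the first $J$ positions all agree therefore vanishes as $J\to\infty$. The first disagreement favors $y$ with the probability in \eqref{eq:pair}, since $\gamma$ cancels.

\emph{Case 2: $\gamma=0$.} Use the time $mt$ instead. The labeled samples converge to independent Poisson processes of rates $p(z)$. For fixed $s$, the number of unlabeled samples in $B_z(s/m)$, multiplied by $m/u$, has mean tending to $sq(z)$ and variance $O(m/u)$. By monotonicity it converges in probability to $sq(z)$, locally uniformly in $s$. Thus, for fixed $j$ and jointly over the four points,
\begin{equation}\label{eq:T}
\frac mu\,T_j(z)\ \longrightarrow\ \Gamma_z\,\frac{q(z)}{p(z)}\qquad\text{in distribution on }[0,\infty],
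\end{equation}
where the $\Gamma_z$ are independent Gamma$(j,1)$ variables. The limit at $x$ is finite. The limit at $y$ is either infinite or has a continuous distribution. So the two limits are almost surely different. For $j=1$ they are exponential variables, and comparing them gives \eqref{eq:pair}.

\emph{Case 3: $\gamma=\infty$.} Exchanging the two labels reverses the order of the scores. It also exchanges the roles of $(p,x)$ and $(q,y)$, which leaves \eqref{eq:pair} unchanged. The argument of Case 2 then applies.
\end{proof}

We now define $\Phi$. For $\ell>0$, consider the eigenvalue problem
\begin{equation}\label{eq:eig}
\int_{-\ell}^{\ell}\sech^3(t-s)\,\varphi(s)\,\dd s=\rho\,\varphi(t),\qquad |t|\le\ell .
\end{equation}
By Jentzsch's theorem \cite{jentzsch}, a continuous and strictly positive kernel on a compact interval has a simple largest eigenvalue, with a continuous and strictly positive eigenfunction. Call these $\rho_\ell$ and $\varphi_\ell$. By simplicity $\varphi_\ell$ is even, so we can normalize it by $\int\varphi_\ell(t)e^{t}\dd t=\int\varphi_\ell(t)e^{-t}\dd t=1$. Put
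\[
r_\ell=\tfrac12\iint e^{-|t-s|}\varphi_\ell(t)\varphi_\ell(s)\,\dd t\,\dd s,\qquad
h_\ell=\tfrac12\iint\sech(t-s)\,\varphi_\ell(t)\varphi_\ell(s)\,\dd t\,\dd s,
\]
and define
\[
\Phi(r)=\inf_{\ell>0}\big\{h_\ell+\rho_\ell(r-r_\ell)\big\},\qquad r\ge0 .
\]

\begin{theorem}\label{thm:region}
The set of all possible pairs $(R^*(P,Q),H(P,Q))$ is exactly
\[
\{(r,h):\ 0\le r\le\tfrac12,\ \ r\le h\le\Phi(r)\}.
\]
The function $\Phi$ is continuous, concave and nondecreasing, and its graph over $(0,\frac12)$ is the curve $\{(r_\ell,h_\ell):\ell>0\}$. Moreover, $\Phi(\frac12)=\frac12$ and
\[
\Phi(r)\le\frac\pi2\,r,\qquad \lim_{r\downarrow0}\frac{\Phi(r)}{r}=\frac\pi2,\qquad
\Phi(\tfrac12-\epsilon)=\tfrac12-(3+o(1))\,\epsilon^2\quad\text{as }\epsilon\downarrow0 .
\]
\end{theorem}

\begin{proof}
Let $\Lambda(v)$, $0<v<1$, be the nonincreasing function that has the law of $\Lambda$ when $v$ is uniform. Then
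\begin{equation}\label{eq:quant}
\int_0^1\Lambda(v)\,\dd v\le1,\qquad R^*=\int_0^1v\Lambda(v)\,\dd v,\qquad
H=\int_0^1\!\!\int_0^1\frac{\Lambda(v)\Lambda(v')}{\Lambda(v)+\Lambda(v')}\,\dd v\,\dd v' .
\end{equation}
Conversely, every nonnegative nonincreasing function with integral at most one arises in this way. Take $Q$ uniform on the unit cube, give $P$ the density $\Lambda(x_1)$ there, and spread the rest of $P$ on a disjoint cube. Clearly $R^*\le1/2$. Since $ab/(a+b)\ge\frac12\min(a,b)$, we also have $H\ge R^*$.

\emph{A family of upper bounds.} Fix $\ell$. On $[-\ell,\ell]$, define the probability measure $\nu(\dd t)=\varphi_\ell(t)e^{-t}\dd t$ and the functions
\[
F(t)=\nu([t,\ell]),\qquad w(t,s)=\frac{e^{2s}}{e^{2t}+e^{2s}},\qquad W(t)=2\int w(t,s)^2\,\nu(\dd s).
\]
We have $\partial_tw=-2w(1-w)$ and $8w^2(1-w)=e^{s-t}\sech^3(t-s)$. Therefore \eqref{eq:eig} gives
\[
W'(t)=-e^{-t}\int_{-\ell}^{\ell}\sech^3(t-s)\varphi_\ell(s)\,\dd s=-\rho_\ell\varphi_\ell(t)e^{-t}=\rho_\ell F'(t).
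\]
Hence $W=\rho_\ell F+c_\ell$, where $c_\ell=W(\ell)>0$.

For $a,b\ge0$ and every real $w$,
\begin{equation}\label{eq:harm}
\frac{ab}{a+b}\le w^2a+(1-w)^2b,
\end{equation}
with equality at $w=b/(a+b)$. Put $a(t)=\Lambda(F(t))$. The variable $F(t)$ is uniform under $\nu$, and $1-w(t,s)=w(s,t)$. Applying \eqref{eq:harm} to $a(t)$, $a(s)$ and $w(t,s)$, we obtain
\begin{equation}\label{eq:line}
H\le\int a(t)W(t)\,\nu(\dd t)=\int_0^1\Lambda(v)(\rho_\ell v+c_\ell)\,\dd v\le\rho_\ell R^*+c_\ell .
\end{equation}
The choice $a(t)=e^{2t}$ is admissible, because $F$ is decreasing and $\int e^{2t}\nu(\dd t)=1$. It gives equality throughout \eqref{eq:line}, and it has $R^*=r_\ell$ and $H=h_\ell$. Thus $c_\ell=h_\ell-\rho_\ell r_\ell$. It follows that $H\le\Phi(R^*)$ always, and that $\Phi(r_\ell)=h_\ell$. As an infimum of increasing affine functions, $\Phi$ is concave and nondecreasing.

\emph{The limit $\ell\to0$.} Equation \eqref{eq:eig} gives $\rho_\ell\le2\ell$ and $\max\varphi_\ell/\min\varphi_\ell\le\cosh^3(2\ell)$. Hence $2\ell\varphi_\ell\to1$ uniformly. The normalization implies $\iint\cosh(t-s)\varphi_\ell(t)\varphi_\ell(s)\,\dd t\,\dd s=1$, so
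\begin{align*}
1-2r_\ell&=\iint\sinh|t-s|\,\varphi_\ell(t)\varphi_\ell(s)\,\dd t\,\dd s\sim\frac{2\ell}3,\\
1-2h_\ell&=\iint\frac{\sinh^2(t-s)}{\cosh(t-s)}\,\varphi_\ell(t)\varphi_\ell(s)\,\dd t\,\dd s\sim\frac{2\ell^2}3 .
\end{align*}
In particular $r_\ell\to1/2$ and $\Phi\le1/2$. The choice $\Lambda\equiv1$ then gives $\Phi(1/2)=1/2$.

\emph{The limit $\ell\to\infty$.} Write $S=\sech^3$, so that $\int_\R S=\pi/2$. Young's inequality gives $\rho_\ell\le\pi/2$. The Rayleigh quotient of a constant function gives
\[
\rho_\ell\ge\int_\R S(t)\Big(1-\frac{|t|}{2\ell}\Big)_+\dd t .
\]
Hence $\rho_\ell\to\pi/2$.

Extend $\varphi_\ell$ by zero, and let $I_\ell=\int\varphi_\ell$. Since $\int\varphi_\ell(t)\cosh t\,\dd t=1$, we have $I_\ell\le1$. The function $S*\varphi_\ell-\rho_\ell\varphi_\ell$ is nonnegative on $\R$ and has integral $(\pi/2-\rho_\ell)I_\ell$. Taking cosine transforms, we get
\[
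\big(\rho_\ell-\widehat S(\omega)\big)\,\widehat\varphi_\ell(\omega)\le\pi/2-\rho_\ell .
\]
For $\omega\ne0$ we have $\widehat S(\omega)<\pi/2$, and so $\limsup_\ell\widehat\varphi_\ell(\omega)\le0$. On the other hand, $\cos\omega t\ge1-\omega^2\cosh t$ gives $\widehat\varphi_\ell(\omega)\ge I_\ell-\omega^2$. Since $\omega$ is arbitrary, $I_\ell\to0$.

Both $r_\ell$ and $c_\ell$ are at most $h_\ell\le I_\ell^2/2$, so they tend to zero. This proves $0\le\Phi(r)\le\pi r/2$, which together with concavity makes $\Phi$ continuous. The ratio $\Phi(r)/r$ is nonincreasing, and it is at least $\rho_\ell$ at $r_\ell$. Its limit at zero is therefore $\pi/2$.

\emph{Filling the region.} After rescaling to $[-1,1]$, the operator in \eqref{eq:eig} depends continuously on $\ell$ in norm. Its top eigenvalue is simple and isolated, so its positive unit eigenfunction is continuous in $L^2$. Hence $r_\ell$ is continuous in $\ell$, and it takes every value in $(0,1/2)$. The expansion of $\Phi$ at $1/2$ now follows from the estimates for $\ell\to0$.

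For $0<r\le1/2$, the function $\Lambda=(2r)^{-1}\mathbb{I}_{(0,2r)}$ has $R^*=H=r$. Along the segment joining it to the extremal function for $r$, the value of $R^*$ in \eqref{eq:quant} is constant and $H$ is continuous. So all values in $[r,\Phi(r)]$ occur. Finally, $\Lambda\equiv0$ gives the point $(0,0)$.
\end{proof}

The two theorems combine into the ranking form of the Cover--Hart theorem.

\begin{corollary}\label{cor:main}
Fix $P$ and $N$. Let $\tP$ and $\tO$ depend on $n$ in any way such that $n\alpha\to\infty$ and $n(1-\alpha)\to\infty$. Then
\[
1-\AUL^*\le1-\AUL(\hat g)\le\Phi(1-\AUL^*)+\epsilon_n\le\frac\pi2\,(1-\AUL^*)+\epsilon_n,
\]
where $\epsilon_n\to0$ in probability. If $\tP\to0$ or $\tO=1$, then $1-\AUC(\hat g)\to H(P,N)$ in probability, and the same bounds hold for the AUC. In neither statement can $\Phi$ be decreased at any point of $[0,1/2]$.
\end{corollary}

\begin{proof}
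It suffices to consider subsequences along which $\alpha$ and $\beta$ converge. Since $m,u\to\infty$ in probability, Theorem~\ref{thm:limit} applies conditionally on $m$. Replacing $Q_n$ by its limit changes every risk by at most $|\beta_n-\beta|$. By concavity and $\Phi(1/2)=1/2$,
\begin{equation}\label{eq:mix}
\tfrac\alpha2+(1-\alpha)\Phi(r)\le\Phi\big(\tfrac\alpha2+(1-\alpha)r\big).
\end{equation}
The AUL bound follows from \eqref{eq:aul}, \eqref{eq:mix} and Theorem~\ref{thm:region}. If $\tP\to0$ or $\tO=1$, the limit of $Q_n$ is $N$, which gives the AUC statement. The extremal pairs of Theorem~\ref{thm:region} attain $\Phi$ for the AUC. They also attain it for the AUL when $\tP\to0$.
\end{proof}

We note that the corollary can be read in the other direction. The value $\AUL(\hat g)$ can be estimated on a raw PU test set as in \cite{jiang}. It then gives an asymptotic upper bound on the AUL of \emph{every} model, and no smaller bound follows from this value alone. For weak signals, a limiting value $1/2+\epsilon$ implies $\AUL^*\le1/2+(1+o(1))\sqrt{\epsilon/3}$.

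\section{Design of a Finite-Sample Rule}\label{sec:finite}
In this section, we choose the neighbor lists so that the same function $\Phi$ controls the risk at every sample size.

\subsection{Overview}
Theorem~\ref{thm:limit} relies on the likelihood ratio being almost constant in small neighborhoods. Without smoothness, no finite sample size guarantees this. With very few samples, the nearest neighbor classifier can even be worse than chance \cite{br}.

We avoid the difficulty by arranging the samples in a cycle and reading neighbors in one direction. Nearest neighbor prediction along such an order has been used for online classification on graphs \cite{hlp}. For ranking, the key fact is that the risk is bounded by a concave function of the gaps between labeled positives. Oscillations of the likelihood ratio inside a piece can then be averaged out.

\subsection{Algorithm}
The feature space may be any measurable space. Fix a measurable map $\sigma$ into $[0,1)$, chosen independently of the training samples.

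\textbf{Step 1}. Sort the training samples by $\sigma$, break ties with independent uniform keys, and join the two ends into a cycle.

\textbf{Step 2}. Insert the query $x$ in the same way. Its neighbor list consists of the training samples in the order in which they are met going backwards from $x$.

\textbf{Step 3}. Return the score \eqref{eq:score} of this list, denoted by $\hat g_\sigma(x)$.

We say that a score has \emph{$K$ pieces} if it is constant on each of $K$ arcs that partition the cyclic order.

\begin{theorem}\label{thm:finite}
For all $P$ and $Q$, all $m,u\ge1$ and every score $g$ with $K$ pieces,
\[
\E\,R(\hat g_\sigma;Q)\ \le\ \Phi\big(R(g;Q)\big)+\frac{2K+3}{m+1}+\frac{m+1}{u+1}.
\]
The same inequality holds with $R(\cdot\,;Q)$ replaced by $1-\AUL(\cdot)$ on both sides.
\end{theorem}

\begin{proof}
Replace each point, together with its key, by the $(P+Q)/2$-measure of the points below it. We may then assume that $P$ and $Q$ are atomless distributions on the circle $\R/\mathbb{Z}$. Put $M=m+1$. The bound is trivial for $M\le3$, so let $M\ge4$.

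\emph{Reduction to gaps.} Let $Z_0\sim P$ and $Y\sim Q$ be the test samples, and let $Z_1,\dots,Z_m$ be the labeled samples. The points $Z_0,\dots,Z_m$ cut the circle into $M$ gaps. Let $A_i$ be the gap that ends at $Z_i$, and let $G_i=Q(A_i)$, so that $\sum_iG_i=1$. Pool $Y$ with the unlabeled samples, and let $C_i$ be the number of these $u+1$ points in $A_i$.

A loss requires $T_1(Y)\le T_1(Z_0)$. We have $T_1(Z_0)-1\le C_0$. Also, $T_1(Y)-1$ is at least the number of pooled points that precede $Y$ in its own gap. So a loss requires $Y$ to be among the first $C_0+1$ pooled points of its gap. Given the $Z_i$ and the unordered pool, $Y$ is uniform on the pool. Hence
\[
\E\,R(\hat g_\sigma;Q)\le\frac1{u+1}\,\E\sum_{j}\min(C_j,C_0+1)\le\E\sum_j\min(G_j,G_0)+\frac M{u+1},
\]
where the last step is Jensen's inequality given the $Z_i$. By exchangeability,
\begin{equation}\label{eq:gaps}
\E\,R(\hat g_\sigma;Q)\le\frac1M\,\E\sum_{i,j}\min(G_i,G_j)+\frac M{u+1}.
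\end{equation}

\emph{Exceptional pairs.} The ordered pairs of equal or adjacent gaps contribute at most $3\sum_iG_i=3$ to the double sum. At most $K$ gaps contain an endpoint of a piece. For each $i$ we have $\sum_j\min(G_i,G_j)\le1$, so the pairs involving these gaps contribute at most $2K$.

\emph{Remaining pairs.} Let $p_a$ and $q_a$ be the masses of piece $a$ under $P$ and $Q$. Apply the distribution function of $P$, so that the $Z_i$ become independent uniform points on the circle. Piece $a$ becomes an arc $I_a$ of length $p_a$. The restriction of $Q$ to this piece becomes a measure $\nu_a$ of mass $q_a$. If $A_i$ lies in piece $a$ and becomes $[z-\delta,z]$, then $G_i\le\nu_a([z-\delta,z])$. By Fubini's theorem,
\[
\int_{I_a}\nu_a([z-\delta,z])\,\dd z\le\delta q_a .
\]
The integral of a minimum is at most the minimum of the integrals. Therefore
\begin{equation}\label{eq:avg}
\int_{I_a}\!\int_{I_b}\min\big\{\nu_a([z-\delta,z]),\,\nu_b([z'-\delta',z'])\big\}\,\dd z'\,\dd z\le\min(\delta\,q_ap_b,\ \delta'q_bp_a).
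\end{equation}

Fix $i\ne j$. On the event that $A_i$ and $A_j$ are not adjacent, their endpoints and lengths $(z,z',\delta,\delta')$ have density
\[
f(\delta,\delta')=(M-2)(M-3)(1-\delta-\delta')^{M-4}
\]
on the set where the two arcs are disjoint. Indeed, there are $(M-2)(M-3)$ choices of the two predecessors, and the other $M-4$ points must avoid both arcs. For an upper bound we relax disjointness to $\delta+\delta'<1$. On this triangle $f$ is the Dirichlet$(1,1,M-3)$ density.

Multiplying such a Dirichlet pair by an independent Gamma$(M-1,1)$ variable gives two independent standard exponential variables. By homogeneity,
\[
\iint f(\delta,\delta')\min(s\delta,t\delta')\,\dd\delta\,\dd\delta'=\frac1{M-1}\cdot\frac{st}{s+t},\qquad s,t\ge0 .
\]
Combine this with \eqref{eq:avg} and sum over the $M(M-1)$ pairs $(i,j)$. The remaining pairs contribute in expectation at most
\[
M\sum_{a,b}\frac{p_aq_b\,p_bq_a}{p_aq_b+p_bq_a}=M\,H(\bar P,\bar Q),
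\]
where $\bar P=(p_a)$ and $\bar Q=(q_a)$.

Theorem~\ref{thm:region} gives $H(\bar P,\bar Q)\le\Phi(R^*(\bar P,\bar Q))$. Since $g$ is constant on the pieces, $R^*(\bar P,\bar Q)\le R(g;Q)$. Substituting these bounds into \eqref{eq:gaps} proves the first statement. The second follows from \eqref{eq:aul} and \eqref{eq:mix}.
\end{proof}

The rule does not depend on $K$ or $g$. For example, let $\sigma$ list the leaves of a fixed decision tree or dendrogram in depth-first order. Every pruning with $K$ leaves then has $K$ pieces. The rule competes with all prunings and all rankings of their leaves at once, and neither the depth nor the dimension enters the bound.

The last term is essentially the ratio of labeled to unlabeled samples, so it is small on extremely imbalanced data. On other data it can be made small by using only $\min(m,\lfloor\sqrt u\rfloor)$ of the labeled samples. The other remainder term has the best possible order.

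\begin{proposition}
Let $1\le J\le m$ and $\epsilon>0$, and let $Q$ be uniform on the circle. For every learner and every $u$, there are a distribution $P$ and a score $g$ with $2J+2$ pieces such that $R(g;Q)\le\epsilon$, while the expected risk of the learner is at least $J/(2e(m+1))$.
\end{proposition}

\begin{proof}
Place $J+1$ arcs of length $\epsilon/(J+1)$ at independent uniform positions, where we may assume $\epsilon<1$. Let $P$ be the mixture of the uniform distributions on them that gives weight $1/(m+1)$ to each of the first $J$ arcs. The indicator of their union has risk at most $\epsilon$.

With probability $\frac J{m+1}(\frac m{m+1})^m\ge\frac J{e(m+1)}$, the positive test sample comes from one of the first $J$ components and no training sample comes from that component. In this event the test sample is uniform and independent of the training data, so the expected loss is $1/2$. Some choice of the positions does at least as badly as the average.
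\end{proof}

\section{Comparison with Other Neighbor Scores}\label{sec:compare}
We return to Euclidean neighbors and ask whether other scores use the neighbor labels better under extreme imbalance.

\subsection{Results}
For $j\ge1$, let $\Gamma,\Gamma'$ be independent Gamma$(j,1)$ variables, independent of $\Lambda,\Lambda'$. Put
\[
H_j=\E\big[\Lambda\,\mathbb{I}(\Gamma/\Lambda>\Gamma'/\Lambda')\big],
\]
so that $H_1=H(P,Q)$.

\begin{theorem}\label{thm:compare}
In the setting of Theorem~\ref{thm:limit}, suppose that $m/u\to0$.
\begin{enumerate}
\item For fixed $j$, every score of the form $\psi_n(T_1(x),\dots,T_j(x))$ satisfies $\liminf\E R\ge H_j$, even if the functions $\psi_n$ depend on $P$ and $Q$. The score $-T_j$ attains this limit, and $H_j\le(1+2/\sqrt{\pi j})R^*$.
\item If $km/u\to\kappa\in[0,\infty)$, then
\[
\liminf\E R(\Cred_k;Q)\ge\tfrac12\,\E[\Lambda e^{-\kappa\Lambda}]\;\E[e^{-\kappa\Lambda}] .
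\]
\end{enumerate}
\end{theorem}

\begin{proof}
The limit for $-T_j$ follows from \eqref{eq:T}. For the lower bound in Part 1, fix distinct regular points $x,y$ at which both $p$ and $q$ are positive. For $z\in\{x,y\}$, let $\tau_i(z)$ be $m$ times the $Q_n$-mass of the ball that reaches the $i$-th labeled neighbor of $z$.

On the ball around $z$ of $Q_n$-mass $C/m$, equation \eqref{eq:leb} gives $\int|p-\lambda(z)q_n|\,\dd\mu=o(1/m)$. Up to $o(1)$ in total variation, the labeled samples in the two balls therefore form independent Poisson processes with intensities $m\lambda(z)Q_n$. Let $C\to\infty$. Then the two vectors $\tau(z)=(\tau_1(z),\dots,\tau_j(z))$ converge in total variation to the first $j$ points of independent Poisson processes of rates $\lambda(z)$.

Given the labeled samples, the counts of unlabeled samples in the $2j$ successive shells are multinomial, and the total mass of the shells tends to zero. Up to $o(1)$ in total variation, these counts are independent Poisson variables with means $(u/m)(\tau_i-\tau_{i-1})$, where $\tau_0=0$. Thus, up to $o(1)$, the score is a randomized function of $\tau(z)$, and this function is the same at $x$ and at $y$.

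Integrate over such pairs $(x,y)$ under $P\otimes Q$, and discard all other pairs. This gives
\[
\E R\ge\iint a(\tau)\,b(\tau')\,L_n(\tau,\tau')\,\dd\tau\,\dd\tau'-o(1),
\]
where the integrals run over increasing vectors, $L_n\ge0$ satisfies $L_n(\tau,\tau')+L_n(\tau',\tau)=1$, and
\[
a(\tau)=\E[\Lambda^{j+1}e^{-\Lambda\tau_j}],\qquad b(\tau)=\E[\Lambda^{j}e^{-\Lambda\tau_j}] .
\]
If $\Lambda=0$ almost surely, there is nothing to prove. Otherwise $a/b$ is nonincreasing in $\tau_j$, because its derivative is minus a variance. The integral is therefore smallest for $L_n=\mathbb{I}(\tau_j>\tau_j')$, where it equals $H_j$.

To bound $H_j$, we use a binomial estimate as in the classification case \cite{dev2}. Condition on $\Lambda\ge\Lambda'>0$ and put $s=\Lambda'/(\Lambda+\Lambda')$. The slower Poisson process collects $j$ points first with probability $\varepsilon=\Pr[\mathrm{Bin}(2j-1,s)\ge j]$. The symmetrized contribution to $H_j$ is
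\[
\tfrac12\big(\Lambda\varepsilon+\Lambda'(1-\varepsilon)\big)=\frac{\Lambda'}2\Big(1+\frac{(1-2s)\varepsilon}s\Big).
\]
Bounding each binomial coefficient by the middle one and summing a geometric series, we get
\[
\frac{(1-2s)\varepsilon}s\le\binom{2j-1}js^{j-1}(1-s)^j\le2\binom{2j}j4^{-j}\le\frac2{\sqrt{\pi j}} .
\]
Pairs with $\Lambda\Lambda'=0$ contribute nothing. This proves Part 1.

For Part 2, note that $\Cred_k(z)=0$ exactly when $T_1(z)>k$. When $q(x),q(y)>0$, equation \eqref{eq:T} shows that both scores vanish with limiting probability $e^{-\kappa\lambda(x)}e^{-\kappa\lambda(y)}$. Such a tie costs $1/2$, and integration completes the proof.
\end{proof}

\subsection{Discussions}
Part 1 with $j=1$ shows that $\Phi$ describes the information in the position of the nearest labeled positive, and not just the behavior of one rule. For larger $j$, it shows that the size of a neighborhood should be measured by the number of labeled positives in it.

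Part 2 shows that a fixed-size vote has no Cover--Hart bound. Suppose that $k$ is of smaller order than the imbalance ratio $u/m$ and that $P$ has a density with respect to $Q$. Then $\kappa=0$ and $\E\Lambda=1$, so almost all pairs are tied and $\Cred_k$ ranks at chance. A finite positive $\kappa$ does not give a constant factor either. If $\Lambda$ equals $1$ with probability $\epsilon$ and $0$ otherwise, then $R^*=H=\epsilon^2/2$, while the vote has limiting risk at least $\epsilon(1-\epsilon)e^{-\kappa}/2$.

These statements concern the similarity score of ProbTagging. They do not cover the boosted trees trained afterwards on its tags, which may generalize beyond the tagged samples. Our finite-sample bound is proved for neighbors along a fixed order, and the bounds for Euclidean neighbors are asymptotic with $P$ and $N$ fixed. We have not determined the sharp constant for $j\ge2$.

\section{Conclusion}\label{sec:concl}
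We have proved a Cover--Hart theorem for ranking. The nearest neighbor label, with ties broken by further neighbors, has limiting ranking risk between $r$ and $\Phi(r)\le\pi r/2$ when the optimal risk is $r$, and every value in this range occurs. The result holds for the AUL on PU data and for the AUC on PN data, at every degree of imbalance. Along a fixed order, the same bound holds for finite samples against all scores with few pieces, without smoothness assumptions or knowledge of the class prior.

\end{document}
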